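\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

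\title{Tolerant Hamiltonian locality testing and certification\\
miss Heisenberg scaling in the gap by a logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the total evolution time needed to tolerantly test a bounded $n$-qubit Hamiltonian, in normalized Frobenius norm, when only forward evolution is available.

Deciding whether the Hamiltonian is $\eps_1$-close to or $\eps_2$-far from $k$-local takes time
\[
\Theta\left(\frac{\log(2\eps_2/\Delta)}{\eps_2\Delta}\right),\qquad \Delta=\eps_2-\eps_1,
\]
for all $k<n$, $\eps_2\le1/2$ and $\Delta\ge2^{-n/2}$. The same holds for certification. At $\eps_1=0$ this recovers the lower bound of Escudero Guti\'errez, Lee and Zur (2026). For small gaps it improves both the lower bound $\Omega(1/(\eps_2\Delta))$ and the upper bound $\widetilde O(1/\Delta^2)$ of Kale and Kallaugher (2026).

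We also treat higher precision. Non-tolerant locality testing takes time $\Theta(\min\{1/\eps^2,2^{n/2}/\eps\})$ for all $k\le0.189n$, which answers a question of Escudero Guti\'errez, Lee and Zur for this problem. For certification, and for $k\le n/25$, we determine the tolerant complexity at every precision up to a factor $O(n)$.
\end{abstract}

\tableofcontents

\section{Introduction}
One way to validate a quantum device is to interleave its evolution with controls, and to decide from measurements whether its Hamiltonian has an expected property. Two central examples are \emph{locality testing}~\cite{BCO,KL,KK} and \emph{certification}~\cite{GJWYZ,SinhaTong,ACCGL}. The cost of a tester is its total evolution time. The benchmark is the \emph{Heisenberg limit}, a cost inversely proportional to the precision, which is attainable when the evolution can be run backwards~\cite{KL,GJWYZ}. Escudero Guti\'errez, Lee and Zur~\cite{ELZ}, and concurrently Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL}, proved that with forward evolution alone both problems need time $\Omega(\min\{1/\eps^2,2^{n/2}/\eps\})$.

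Those theorems concern testers that need only accept when the property holds exactly. A \emph{tolerant} tester must accept up to distance $\eps_1$ and reject beyond distance $\eps_2$, so its precision is the gap $\Delta=\eps_2-\eps_1$. For constant $\eps_2$ and large $n$, the best known bounds are $\Omega(1/\Delta)$ and $\widetilde O(1/\Delta^2)$~\cite{KL,KK}. This leaves the following question open.
\begin{quote}
\centering\emph{How close to the Heisenberg limit can a tolerant tester get with forward evolution?}
\end{quote}
We show that the answer in this regime is $\Theta(\log(1/\Delta)/\Delta)$, so neither known bound is tight. We also find the exact dependence on $\eps_2$, and we match the lower bound of~\cite{ELZ} for locality testing at every precision.

\subsection{Our results}
Hamiltonians act on $n$ qubits and have operator norm at most $1$. Distances are in the normalized Frobenius norm. Throughout, $0\le k<n$, $0\le\eps_1<\eps_2\le1/2$, and
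\begin{equation}\label{eq:params}
\Delta:=\eps_2-\eps_1,\qquad \gamma:=\sqrt{\eps_2^2-\eps_1^2},\qquad\text{so that}\qquad \eps_2\Delta\le\gamma^2\le2\eps_2\Delta,\quad \Delta\le\gamma\le\eps_2.
\end{equation}
We write $T_k(\eps_1,\eps_2)$ for the total forward evolution time needed to tolerantly test $k$-locality (Definition~\ref{def:problem}). The case $k=0$ is certification of the zero Hamiltonian, and our upper bounds for $k=0$ hold for every target. All implicit constants are absolute.

\subsubsection{Tolerance costs an extra logarithm}
Our first result, proved as Corollary~\ref{cor:lower}, strengthens the locality and certification lower bounds of~\cite{ELZ}.

\begin{result}\label{res:lower}
For all $n$, $k$, $\eps_1$ and $\eps_2$ as above,
\[
T_k(\eps_1,\eps_2)=\Omega\left(\frac1\Delta+\frac1{\gamma^2}\log\left(1+\min\left\{\frac{\eps_2}\gamma,\,2^{n/2}\gamma\right\}\right)\right).
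\]
\end{result}

At $\eps_1=0$ this is the bound of~\cite{ELZ}, with their range $k\le n/8$ extended to all $k<n$. The term $1/\Delta$ is due to Kallaugher and Liang~\cite{KL}. Kale and Kallaugher~\cite{KK} obtained $\Omega(\min\{1/\gamma^2,2^{n/2}/\gamma\})$ by adding a fixed Hamiltonian to the hard instance of~\cite{ELZ}. Result~\ref{res:lower} contains their bound and exceeds it by a factor that can be as large as $\Theta(n)$.

\subsubsection{One logarithm is enough}
Our second result, proved as Corollary~\ref{cor:tight}, is a matching algorithm.

\begin{result}\label{res:tight}
If $\Delta\ge2^{-n/2}$, then
\[
T_k(\eps_1,\eps_2)=\Theta\left(\frac{\log(2\eps_2/\Delta)}{\eps_2\Delta}\right).
\]
The upper bound holds for every $\Delta$.
\end{result}

The previous upper bounds were $O(\eps_2^{1/2}/\Delta^{5/2})$~\cite{KL} and $\widetilde O(1/\Delta^2)$~\cite{KK}. For constant $\eps_2$ the improvement is nearly quadratic. Time reversal, which gives $O(1/\Delta)$~\cite{KL}, then saves exactly one logarithmic factor.

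\subsubsection{Locality testing regains Heisenberg scaling at precision \texorpdfstring{$2^{-n/2}$}{2\^{}(-n/2)}}
It was asked in~\cite{ELZ} for which $c$ the bound $\Omega(1/\eps^2)$ survives at $\eps=2^{-cn}$. The algorithms of~\cite{ACCGL} settle this for certification. For locality testing, \cite{ELZ} observed the upper bound $O(8^n/\eps)$. In Corollary~\ref{cor:high} we prove the following.

\begin{result}\label{res:high}
If $k\le0.189n$ and $\eps_1\le\eps_2/2$, then $T_k(\eps_1,\eps_2)=\Theta(\min\{1/\eps_2^2,\,2^{n/2}/\eps_2\})$.
\end{result}

Hence the threshold is $c=1/2$ for every $k$ covered by~\cite{ELZ}. For arbitrary $k$, the same algorithm takes time $O(2^n/\eps_2)$.

\subsubsection{All remaining precisions are determined up to a factor \texorpdfstring{$n$}{n}}
Corollary~\ref{cor:all} covers the case in which the gap is small in both absolute and relative terms.

\begin{result}\label{res:all}
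Let $k\le n/25$ and $B:=1/\Delta+\min\{1/\gamma^2,2^{n/2}/\gamma\}$. Then $T_k(\eps_1,\eps_2)$ is $\Omega(B)$ and $O(nB)$. If also $\Delta\le\eps_2/(n^22^n)$, then $T_k(\eps_1,\eps_2)=\Theta(1/\Delta)$.
\end{result}

\subsubsection{Our main technical result}
The lower bounds of~\cite{ELZ,ACCGL,KK} compare one fixed Hamiltonian with a random ensemble. We compare two random ensembles of diagonal Hamiltonians with independent entries. The next statement follows from Lemma~\ref{lem:pair} and Theorem~\ref{thm:main}.

\begin{result}\label{res:tech}
Let $s>0$ and $\ell\ge1$ satisfy $8se^{3\ell}\le1$. There are two centered distributions on $[-2,2]$, with variances at most $8se^{3\ell}$ and at least $2s$ apart, whose diagonal ensembles take evolution time $\Omega(\ell/s)$ to distinguish with constant advantage, in every dimension.
\end{result}

The main technical theorem of~\cite{ELZ} gives $\Omega(1/s)$ for variance $s$ against variance zero. Result~\ref{res:tech} says that a background of variance $se^{O(\ell)}$ hides the same difference for $\ell$ times as long.

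\subsection{Technical overview}
\paragraph{The lower bound.}
Following~\cite{ELZ}, we draw each entry from the spectral measure of an operator that couples one level to a continuum through a function $b$. The variance of the entry is $\norm b^2$. We purify the ensembles for two functions $b_0$ and $b_1=b_0+c$ in the same space. We show that the overlap of the purified states decays at rate at most
\[
\sum_{j=0,1}\int_0^\infty\left|\int\overline{c(\omega)}\,b_j(\omega)e^{-\ii\omega\tau}\dd\omega\right|\dd\tau .
\]
The proof replaces the correction term of~\cite{ELZ} by the semigroup (Hille--Phillips) calculus of a dissipative operator. As in~\cite{ELZ,ACCGL}, it treats one entry at a time.

The difference of the variances is determined by the inner integrals at $\tau=0$, and the rate involves only $\tau\ge0$. So we need a function with bounded spectrum that dies out within time $1/\ell$ to the right of the origin. Such a function exists if it may be as large as $e^{O(\ell)}$ to the left, and a tolerant instance has enough variance to pay for this. We take a shifted variant of the Fourier transform of the Kaiser window~\cite{KS}.

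\paragraph{The algorithms.}
Kallaugher and Liang~\cite{KL} compress $H\otimes I$ to a span of Bell states, so that the squared distance from locality becomes the energy variance of a known state. We detune this state from all others by $1/u$. Its energy then shifts by an analytic function of $u$, whose derivative at zero is the variance. Phase estimation measures the shift at the Heisenberg rate. A smoothed form of Riesz's interpolation formula recovers the derivative at the cost of one logarithm. The idea of extrapolating the response of an isolated eigenvalue appears in the eigenphase engineering of Shin and Tong~\cite{ShinTong}, who use it to estimate energy expectations. We use the response at second order in $H$.

For Result~\ref{res:high}, we scale the useful coupling by $\sqrt\beta$ and the block of nonlocal Bell states by $\beta$. The local part of $H$ is then weak enough inside that block to be cancelled by Pauli conjugations, a standard way to simulate negative time~\cite{OKSM}. For Result~\ref{res:all}, we use the totally antisymmetric state, as Hillery and Bu\v zek~\cite{HB} did, to place each eigenvector of $H$ in its own register.

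\subsection{Future directions}
A factor $O(n)$ remains between the bounds of Result~\ref{res:all}. We also do not know whether $2^{n/2}/\eps$ is the right high-precision complexity for $k>0.189n$. Finally, we optimize only the total evolution time, as do~\cite{ELZ}. Our testers make many short queries, and the tester of Result~\ref{res:all} uses exponentially many ancillas. Can the same evolution times be reached with few queries and little memory?

\section{Preliminaries}
\subsection{Notation}
We set $d:=2^n$. Logarithms are natural, and inner products are conjugate-linear in the first argument. For $f\in L^1([-1,1])$, define
\[
\widehat f(\tau):=\int_{-1}^1f(\omega)e^{-\ii\omega\tau}\dd\omega,\qquad \norm f_+:=\int_0^\infty|\widehat f(\tau)|\dd\tau .
\]
We fix a smooth even function $\chi:\R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. By smoothness, $\norm{\chi^2}_+$ is a finite constant.

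\subsection{Hamiltonians}
Write $H=\sum_P\widehat H(P)P$ in the Pauli basis, and let $|P|$ be the number of non-identity factors of $P$. The normalized Frobenius norm is given by $\norm H_2^2=\Tr(H^2)/d=\sum_P\widehat H(P)^2$. It satisfies $\norm H_\op\le\sqrt d\,\norm H_2$. Let $H_{\le k}$ and $H_{>k}$ be the parts of $H$ of weight at most $k$ and greater than $k$. The distance from $H$ to the $k$-local Hamiltonians is $\norm{H_{>k}}_2$.

Let $m_k:=\sum_{j=1}^k\binom nj3^j$ count the Paulis with $1\le|P|\le k$. For $0<z\le1$ we have $m_k\le z^{-k}(1+3z)^n$. Taking $z=1/13$ and $z=1/72$ gives, respectively,
\begin{equation}\label{eq:count}
m_k\le d\quad\text{if }k\le0.189n,\qquad\qquad m_k\le d^{1/3}\quad\text{if }k\le n/25.
\end{equation}

\subsection{Problem and access model}
We use the model of~\cite{ELZ}. A protocol makes finitely many queries $e^{-\ii tH}$ with $t\ge0$. It may use ancillas, arbitrary $H$-independent operations and adaptive choices. Its total evolution time is the worst-case sum of the query durations.

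\begin{definition}[Tolerant locality testing and certification]\label{def:problem}
Let $\norm H_\op\le1$. A tolerant $k$-locality tester accepts with probability at least $2/3$ if $\norm{H_{>k}}_2\le\eps_1$, and rejects with probability at least $2/3$ if $\norm{H_{>k}}_2>\eps_2$. The infimum of the total evolution times of such testers is $T_k(\eps_1,\eps_2)$. Tolerant certification of a known $H_0$ with $\norm{H_0}_\op\le1$ is the same problem with $\norm{H-H_0}_2$ in place of $\norm{H_{>k}}_2$, where $H$ and $H_0$ are traceless.
\end{definition}

\subsubsection{A normal form for diagonal inputs}
Fix an orthonormal basis $(\ket{g_x})_{x=1}^d$, and set $D_h:=\sum_xh_x\proj{g_x}$ for $h\in[-2,2]^d$. Consider a protocol of total evolution time at most $T$ on these inputs. As shown in~\cite[Section~2.3.1]{ELZ}, it can be approximated arbitrarily well by a circuit that alternates fixed unitaries with possibly controlled queries, of fixed durations summing to at most $T$, and then measures. This is done by rounding the durations down and deferring the measurements.

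Moving all the fixed unitaries to the end conjugates the query Hamiltonians. So for lower bounds we may assume that the protocol measures $\psi_h(T)$ with a fixed projective measurement, where
\begin{equation}\label{eq:normal}
\ii\frac{\dd}{\dd t}\psi_h(t)=\sum_xh_xP_x(t)\,\psi_h(t),\qquad\psi_h(0)=\ket0 .
\end{equation}
Here the $P_x(t)$ are mutually orthogonal projections on a finite-dimensional space $\mathcal A$. They are piecewise constant in $t$ and do not depend on $h$.

\subsection{Useful facts}
\begin{lemma}[Paley--Wiener {\cite[Theorem~19.3]{Rudin}}]\label{lem:PW}
Let $\varphi$ be entire and square-integrable on $\R$, with $|\varphi(\tau)|\le Ce^{|\tau|/2}$ on $\C$ for some $C$. Then $\varphi=\widehat f$ for some $f\in L^2([-1/2,1/2])$, and $2\pi\norm f^2=\int_\R|\varphi|^2$.
\end{lemma}

\begin{lemma}[Phase estimation \cite{CEMM}]\label{lem:PE}
Let $0<\zeta\le1$. There is a circuit that touches its input only through $O(1/\zeta)$ calls to controlled-$U$ and has the following property. On an eigenvector of $U$ with eigenvalue $e^{-\ii\vartheta}$, where $|\vartheta|\le1$, it outputs a number within $\zeta$ of $\vartheta$ with probability at least $0.99$.
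\end{lemma}

\section{Distinguishing two random Hamiltonians is hard}
We define two ensembles and a rate $\kappa$, and then prove that distinguishing the ensembles takes time $\Omega(1/\kappa)$.

\subsection{The two ensembles}
Let $\mathcal L:=L^2([-1,1])$, and let $M$ act on $\mathcal L$ by $(Mr)(\omega)=\omega r(\omega)$. For $b\in\mathcal L$ with $\norm b\le1$, define
\[
J_b:=\begin{pmatrix}0&\bra b\\ \ket b&M\end{pmatrix}\qquad\text{on }\C\ket\perp\oplus\mathcal L ,
\]
and let $\nu_b$ be the spectral measure of $J_b$ in the state $\ket\perp$. This is the construction of~\cite{ELZ}, with an arbitrary $b$ in place of their bump function. Since $\norm{J_b}_\op\le2$ and $J_b\ket\perp=\ket b$, the measure $\nu_b$ is supported in $[-2,2]$ and has mean $0$ and variance $\norm b^2$. The \emph{$b$-ensemble} is the random Hamiltonian $D_h$ with $h\sim\nu_b^{\otimes d}$. For two such functions, put
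\[
\kappa(b_0,b_1):=\norm{\overline c\,b_0}_++\norm{\overline c\,b_1}_+,\qquad c:=b_1-b_0 .
\]

\begin{lemma}[Fast decay in forward time]\label{lem:window}
For every $\ell\ge1$ there is $f\in L^2([-1/2,1/2])$ with $\int f=1$, $\norm f_+\le64/\ell$ and $\norm f\le2e^\ell$.
\end{lemma}
\begin{proof}
Let $S(z):=\sin(z)/z$ and
\[
\varphi(\tau):=S\left(\tfrac18\sqrt{\tau^2+2\ell\tau}\right)^4 .
\]
Since $S$ is even and entire, $\varphi$ is entire. From $|S(z)|\le e^{|z|}$ and $|\tau^2+2\ell\tau|\le(|\tau|+\ell)^2$ we get $|\varphi(\tau)|\le e^{(|\tau|+\ell)/2}$ on $\C$.

For real $z$ we have $|S(z)|\le\min\{1,1/|z|\}$. Hence $|\varphi(\tau)|\le\min\{1,(32/(\ell\tau))^2\}$ for $\tau>0$, and $\int_0^\infty|\varphi|\le64/\ell$. The same bounds hold after reflection on $(-\infty,-2\ell]$, because $\varphi(-2\ell-\tau)=\varphi(\tau)$. On $[-2\ell,0]$ we have $|\tau^2+2\ell\tau|\le\ell^2$, so $|\varphi|\le e^{\ell/2}$. Therefore
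\[
\int_\R|\varphi|^2\le128/\ell+2\ell e^\ell\le20e^{2\ell}.
\]
Lemma~\ref{lem:PW} gives $f$ with $\widehat f=\varphi$ and $\norm f^2\le4e^{2\ell}$. Finally, $\int f=\varphi(0)=1$.
\end{proof}

\begin{lemma}[The hard pair]\label{lem:pair}
Let $s>0$ and $\ell\ge1$ satisfy $8se^{3\ell}\le1$. There are $b_0,b_1\in\mathcal L$ with
\[
\norm{b_0}^2+2s\le\norm{b_1}^2\le8se^{3\ell}\qquad\text{and}\qquad\kappa(b_0,b_1)=O(s/\ell).
\]
\end{lemma}
\begin{proof}
Take $f$ from Lemma~\ref{lem:window}, and set $b_0:=\sqrt{s\ell}\,f$, $c:=\sqrt{s/\ell}\,\chi$ and $b_1:=b_0+c$. As $\chi=1$ on the support of $f$, we have $\overline c\,b_0=sf$. Thus $\norm{b_1}^2=\norm{b_0}^2+2s+\norm c^2$. The norm bounds follow from $\norm{b_0}^2\le4s\ell e^{2\ell}\le4se^{3\ell}$ and $\norm c^2\le2s$. Moreover, $\overline c\,b_1=sf+(s/\ell)\chi^2$, so $\kappa(b_0,b_1)\le(128+\norm{\chi^2}_+)s/\ell$.
\end{proof}

\subsection{The purified states and their overlap}
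Fix a protocol of the form~\eqref{eq:normal}. As in~\cite{ELZ}, attach one register $\mathcal I_x=\C\ket\perp\oplus\mathcal L$ to each entry. Let $\ket\Omega:=\ket\perp^{\otimes d}$, and let $J_b^{(x)}$ act as $J_b$ on $\mathcal I_x$. Define $\Psi_b(t)\in\mathcal A\otimes\bigotimes_x\mathcal I_x$ by
\begin{equation}\label{eq:purified}
\ii\frac{\dd}{\dd t}\Psi_b(t)=\sum_x\bigl(P_x(t)\otimes J_b^{(x)}\bigr)\Psi_b(t),\qquad\Psi_b(0)=\ket0\otimes\ket\Omega .
\end{equation}
The generator is bounded, self-adjoint and piecewise constant. Our progress function is
\[
\mathcal P(t):=1-\operatorname{Re}\ip{\Psi_{b_0}(t)}{\Psi_{b_1}(t)}.
\]

\begin{lemma}\label{lem:purify}
The acceptance probabilities on the $b_0$-ensemble and the $b_1$-ensemble differ by at most $\sqrt{2\mathcal P(T)}$.
\end{lemma}
\begin{proof}
The operators $J_b^{(x)}$ commute, and their joint spectral measure in $\ket\Omega$ is $\nu_b^{\otimes d}$. The spectral theorem identifies the cyclic subspace of $\ket\Omega$ with $L^2(\nu_b^{\otimes d})$. It sends $\ket\Omega$ to the constant $1$ and $J_b^{(x)}$ to multiplication by $h_x$. Comparing~\eqref{eq:normal} with~\eqref{eq:purified}, it sends $\Psi_b(t)$ to the function $h\mapsto\psi_h(t)$. So the average acceptance probability is obtained by measuring $\Psi_b(T)$ on $\mathcal A$. The two probabilities thus differ by at most the trace distance of the pure states, which is $(1-|\ip{\Psi_{b_0}(T)}{\Psi_{b_1}(T)}|^2)^{1/2}\le\sqrt{2\mathcal P(T)}$.
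\end{proof}

\subsection{Each input register responds weakly}
For $b,c\in\mathcal L$ with $\norm b\le1$, define vectors in $\mathcal K_x:=\mathcal A\otimes\bigotimes_{x'\ne x}\mathcal I_{x'}$ by
\[
q_x^b(t):=\bigl(P_x(t)\otimes\bra\perp_x\bigr)\Psi_b(t),\qquad y_x^b(t):=\bigl(P_x(t)\otimes\bra c_x\bigr)\Psi_b(t).
\]

\begin{lemma}\label{lem:response}
If $\norm{\overline c\,b}_+<\infty$, then for every $x$,
\[
\int_0^T\norm{y_x^b(t)}^2\dd t\le\norm{\overline c\,b}_+^2\int_0^T\norm{q_x^b(t)}^2\dd t .
\]
\end{lemma}
\begin{proof}
Drop the indices from $q_x^b$ and $y_x^b$, and put $f:=\overline c\,b\in L^1([-1,1])$.

We first express $y$ in terms of $q$. Let $r(t,\cdot)\in L^2([-1,1];\mathcal K_x)$ be the component of $\Psi_b(t)$ in $\mathcal K_x\otimes\mathcal L$. Let $K(t):=\sum_{x'\ne x}P_{x'}(t)\otimes J_b^{(x')}$, and let $U(t)$ be the unitary propagator that it generates on $\mathcal K_x$. With $z_\omega(t):=P_x(t)r(t,\omega)$, equation~\eqref{eq:purified} gives
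\[
\ii\,\partial_tr(t,\omega)=K(t)r(t,\omega)+\omega z_\omega(t)+b(\omega)q(t),\qquad r(0,\cdot)=0 .
\]
Define an operator $R$ on $L^2([0,T];\mathcal K_x)$ by
\[
(Ru)(t):=-\ii\int_0^tP_x(t)U(t)U(s)^\dagger P_x(s)\,u(s)\dd s .
\]
Both $z_\omega(s)$ and $q(s)$ lie in the range of $P_x(s)$. So Duhamel's formula and Fubini's theorem give $z_\omega=R(\omega z_\omega+b(\omega)q)$ for almost every $\omega$. The kernel of $R^j$ has norm at most $(t-s)^{j-1}/(j-1)!$, and Young's inequality yields $\norm{R^j}_\op\le T^j/j!$. Hence $R$ has spectrum $\{0\}$, and $\norm{(I-\omega R)^{-1}}_\op\le e^T$ for $|\omega|\le1$. Since $y=\int\overline{c(\omega)}z_\omega\dd\omega$, we obtain
\begin{equation}\label{eq:transfer}
y=F(R)q,\qquad\text{where}\qquad F(R):=\int_{-1}^1f(\omega)(I-\omega R)^{-1}R\dd\omega .
\end{equation}

It remains to show that $\norm{F(R)}_\op\le\norm f_+$. For any $u$, put $w(s):=U(s)^\dagger P_x(s)u(s)$. Then
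\begin{equation}\label{eq:dissipative}
\operatorname{Im}\ip u{Ru}=-\operatorname{Re}\int_0^T\!\!\int_0^t\ip{w(t)}{w(s)}\dd s\dd t=-\frac12\Bigl\lVert\int_0^Tw(s)\dd s\Bigr\rVert^2\le0 .
\end{equation}
For $\delta>0$, the operator $R_\delta:=R-\ii\delta I$ has a bounded inverse $G$. Writing $u=R_\delta v$ and using~\eqref{eq:dissipative}, we get
\[
\operatorname{Im}\ip u{Gu}=-\operatorname{Im}\ip v{R_\delta v}\ge\delta\norm v^2\ge\delta'\norm u^2,\qquad\delta':=\delta/\norm{R_\delta}_\op^2 .
\]
Differentiating $\norm{e^{\ii\tau G}u}^2$ now shows that $\norm{e^{\ii\tau G}}_\op\le e^{-\delta'\tau}$ for $\tau\ge0$. Consequently, for real $\omega$,
\[
(I-\omega R_\delta)^{-1}R_\delta=(G-\omega I)^{-1}=-\ii\int_0^\infty e^{-\ii\omega\tau}e^{\ii\tau G}\dd\tau .
\]
Integrating against $f$ gives $F(R_\delta)=-\ii\int_0^\infty\widehat f(\tau)e^{\ii\tau G}\dd\tau$, so $\norm{F(R_\delta)}_\op\le\norm f_+$. The uniform bound on $(I-\omega R)^{-1}$ implies that $F(R_\delta)\to F(R)$ in norm as $\delta\to0$. Together with~\eqref{eq:transfer}, this proves the lemma.
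\end{proof}

\subsection{Combining the estimates}
\begin{theorem}\label{thm:main}
Let $b_0,b_1\in\mathcal L$ have norm at most $1$. For every protocol of total forward evolution time $T$, the acceptance probabilities on the $b_0$-ensemble and the $b_1$-ensemble differ by at most $\sqrt{2T\kappa(b_0,b_1)}$.
\end{theorem}
\begin{proof}
We may assume that $\kappa(b_0,b_1)<\infty$. With $c=b_1-b_0$, we have $J_{b_1}-J_{b_0}=\ket c\bra\perp+\ket\perp\bra c$. So~\eqref{eq:purified} gives
\[
\frac{\dd}{\dd t}\ip{\Psi_{b_0}}{\Psi_{b_1}}=-\ii\sum_x\Bigl(\ip{y_x^{b_0}}{q_x^{b_1}}+\ip{q_x^{b_0}}{y_x^{b_1}}\Bigr).
\]
Orthogonality of the $P_x(t)$ implies $\sum_x\int_0^T\norm{q_x^{b_j}}^2\le T$. By Lemma~\ref{lem:response}, $\sum_x\int_0^T\norm{y_x^{b_j}}^2\le\norm{\overline c\,b_j}_+^2T$. Since $\mathcal P(0)=0$, Cauchy--Schwarz in $(x,t)$ yields $\mathcal P(T)\le T\kappa(b_0,b_1)$. Now apply Lemma~\ref{lem:purify}.
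\end{proof}

\begin{remark}[The role of the direction of time]
A backward query would insert a sign depending on $s$ into the kernel of $R$, and~\eqref{eq:dissipative} would fail. That inequality is the reason why only the values $\widehat f(\tau)$ with $\tau\ge0$ enter the bound.
\end{remark}

\section{Forward evolution can estimate an energy variance}\label{sec:variance}
In all upper bounds we assume only that $H$ is traceless and $\norm H_\op\le2$. This covers the traceless part of any input, which generates the same evolution up to a global phase.

\subsection{Accessible Hamiltonians}
Call a Hermitian matrix $A$ \emph{accessible at rate $r$} if $A=\Phi(H)+K$, where $\Phi$ is a known completely positive map with $\norm{\Phi(I)}_\op\le r$ and $K$ is a known Hermitian matrix. Rates add under sums and scale under multiplication by positive numbers. Anything accessible from $H-H_0$ is accessible from $H$ at the same rate. Hence our testers for $k=0$ certify an arbitrary target $H_0$.

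The next lemma is a variant of known simulation and controlization methods~\cite{OKSM,OKTM}.

\begin{lemma}\label{lem:simulate}
If $A$ is accessible at rate $r$ and $t\ge0$, then $e^{-\ii tA}$ and its controlled version can be implemented to any accuracy in diamond norm, uniformly in $H$, with evolution time $rt$.
\end{lemma}
\begin{proof}
Rescale so that $r=1$. Adding the map $X\mapsto d^{-1}\Tr(X)(I-\Phi(I))$ makes $\Phi$ unital without changing $\Phi(H)$. By Stinespring's theorem, $\Phi(X)=W^\dagger(X\otimes I)W$ for an isometry $W$. Let $\Sigma:=2WW^\dagger-I$, a known unitary, and let
\[
\widetilde A:=\tfrac12(H\otimes I)+\tfrac12\Sigma(H\otimes I)\Sigma+WKW^\dagger .
\]
Then $\widetilde AW=WA$, so $e^{-\ii t\widetilde A}W=We^{-\ii tA}$. The Lie--Trotter formula approximates $e^{-\ii t\widetilde A}$ uniformly in $H$, with forward queries of total duration $t$. For the controlled version, use $\proj1\otimes A$, which is also accessible at rate $r$.
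\end{proof}

From now on we treat these simulations as exact, since their total error can be made less than $0.01$ at no cost in evolution time.

For $\eta>0$, apply Lemma~\ref{lem:PE} to $e^{-\ii A/\Lambda}$ with $\zeta=\eta/\Lambda$, where $\Lambda\ge\max\{\norm A_\op,\eta\}$ is known. We call this \emph{measuring $A$ to accuracy $\eta$}. It takes evolution time $O(r/\eta)$. Its output is distributed as if an eigenvalue were drawn from the spectral measure of the input state and then estimated within $\eta$ with probability at least $0.99$. If one eigenvalue has weight at least $4/5$, the median of $O(\log(1/\delta))$ independent runs is within $\eta$ of it, except with probability $\delta$.

\subsection{The shift of a detuned level}
\begin{lemma}\label{lem:shift}
Let $A$ be Hermitian with $\norm A_\op\le1$. Let $\ket0$ be a unit vector with $\bra0A\ket0=0$, and put $v:=\norm{A\ket0}^2$. There is an analytic function $E$ on the disc $|u|<1/4$ such that $|E|\le v$, $E'(0)=v$, and the following holds. For real $u\ne0$ in the disc, $E(u)$ is an eigenvalue of
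\[
A_u:=A-u^{-1}(I-\proj0)
\]
of weight at least $4/5$ in the state $\ket0$.
\end{lemma}
\begin{proof}
Let $a:=A\ket0$, and let $A'$ be the compression of $A$ to the orthogonal complement of $\ket0$. Note that $\norm a^2=v\le1$. For complex $|u|<1/4$ and $|z|\le1$, define
\[
w_u(z):=u\bigl(I+u(z-A')\bigr)^{-1}a,\qquad\phi_u(z):=\ip a{w_u(z)} .
\]
The inverse has norm at most $2$. Hence $\norm{w_u(z)}\le1/2$, $|\phi_u(z)|\le v/2$ and $|\phi_u'(z)|\le4|u|^2v\le1/4$. So $\phi_u$ is a contraction of the closed unit disc. Its fixed point $E(u)$ is a uniform limit of iterates that are analytic in $u$, and is therefore analytic. It satisfies $|E(u)|\le v/2$, $E(0)=0$, and $E(u)/u\to v$ as $u\to0$.

For real $u\ne0$, put $w:=w_u(E(u))$. Then $\ip aw=E(u)$ and $a+(A'-u^{-1})w=E(u)w$. These two equations say that $\ket0+w$ is an eigenvector of $A_u$ with eigenvalue $E(u)$. After normalization, its squared overlap with $\ket0$ is $1/(1+\norm w^2)\ge4/5$.
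\end{proof}

\subsection{Differentiating the shift}
\begin{theorem}\label{thm:variance}
Let $A$ be accessible at rate $r$, with $\norm A_\op\le\Lambda$. Let $\ket0$ be a known unit vector with $\bra0A\ket0=0$, and put $v:=\norm{A\ket0}^2$. Given $\Lambda$, $\eta>0$ and $0<\rho\le1/2$, one can output $\widetilde v$ such that $|\widetilde v-v|\le\eta+\rho v$ with probability at least $0.99$, in evolution time
\[
O\bigl(r\Lambda\log(1/\rho)/\eta\bigr).
\]
The time bound holds whether or not the promise $\norm A_\op\le\Lambda$ is true.
\end{theorem}
\begin{proof}
Replacing $(A,r,\eta)$ by $(A/\Lambda,r/\Lambda,\eta/\Lambda^2)$, we may assume that $\Lambda=1$. Take $E$ from Lemma~\ref{lem:shift}, and let $F(\vartheta):=E(\frac18\sin\vartheta)$, so that $F'(0)=v/8$. On the strip $|\operatorname{Im}\vartheta|\le1$ we have $|\sin\vartheta|\le\cosh1<2$. So $F$ is analytic there, $2\pi$-periodic and bounded by $v$. Shifting the contour gives $F(\vartheta)=\sum_{p\in\mathbb Z}F_pe^{\ii p\vartheta}$ with $|F_p|\le ve^{-|p|}$.

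Let $\alpha$ be the $2\pi$-periodic function that equals $\ii\xi\chi(\xi/2)$ on $[-\pi,\pi]$. It is smooth, odd and purely imaginary. Hence $\alpha(\xi)=\sum_{j\ne0}\alpha_je^{\ii j\xi}$ with real coefficients $\alpha_j=O(|j|^{-5})$. Also $|\alpha|\le2$, and $\alpha(\xi)=\ii\xi$ for $|\xi|\le1$. For every integer $N\ge1$, it follows that
\[
\Bigl|F'(0)-N\sum_{j\ne0}\alpha_jF(j/N)\Bigr|=\Bigl|\sum_pF_p\bigl(\ii p-N\alpha(p/N)\bigr)\Bigr|\le3v\sum_{|p|>N}|p|e^{-|p|}.
\]
Choose $N=O(\log(1/\rho))$ so that the right side is at most $\rho v/16$. Then choose $j_0$ so that $N\sum_{|j|>j_0}|\alpha_j|\le\rho/16$. We obtain
\begin{equation}\label{eq:riesz}
\Bigl|v-8N\sum_{0<|j|\le j_0}\alpha_jF(j/N)\Bigr|\le\rho v .
\end{equation}

The numbers $u_j:=\frac18\sin(j/N)$ are nonzero, because $\pi$ is irrational. By Lemma~\ref{lem:shift}, $F(j/N)$ is an eigenvalue of $A_{u_j}$ of weight at least $4/5$ in $\ket0$, and $A_{u_j}$ is accessible at rate $r$. Estimate this eigenvalue to accuracy $\eta_j:=c_0\eta|j|^3/N$, with failure probability $1/(400j^2)$. Output the sum in~\eqref{eq:riesz} with these estimates inserted.

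The failure probabilities add up to less than $0.01$. For a small enough constant $c_0>0$, the estimates add an error of at most $8N\sum_j|\alpha_j|\eta_j\le\eta$. The evolution time is
\[
\sum_{j\ne0}O\left(\frac{rN\log(400j^2)}{\eta|j|^3}\right)=O(rN/\eta).\qedhere
\]
\end{proof}

\section{Applications}
We now derive Results~\ref{res:lower}--\ref{res:all} from Theorems~\ref{thm:main} and~\ref{thm:variance}.

\subsection{Tolerance costs an extra logarithm}
To reach every $k<n$, we use Hamiltonians that are diagonal in the GHZ basis. Let $\mathcal G$ be the group generated by $X^{\otimes n}$ and the operators $Z_iZ_{i+1}$, and let $(\ket{g_x})_x$ be its joint eigenbasis. Up to signs, half of the $d$ elements of $\mathcal G$ are the strings in $\{X,Y\}^{\otimes n}$ with an even number of $Y$'s. The other half lie in $\{I,Z\}^{\otimes n}$. Thus $P_*:=Y\otimes X^{\otimes(n-1)}$ has weight $n$ and is orthogonal to $\mathcal G$. As in~\cite{KK}, we add a fixed term to move the ensembles to the thresholds.

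\begin{lemma}[The distance from locality concentrates]\label{lem:distance}
Let $0\le a\le1/2$, $0<\theta\le1/8$ and $\norm b=\sigma\le1$. For $h\sim\nu_b^{\otimes d}$, put $\overline h:=d^{-1}\sum_xh_x$ and
\begin{equation}\label{eq:instance}
H:=aP_*+\theta(D_h-\overline hI).
\end{equation}
Then $H$ is traceless, $\norm H_\op\le1$, and $\norm{H_{>k}}_2^2=a^2+\theta^2V$, where $\E V=p\sigma^2$ and $\Var V\le4\sigma^2/d$. The number $p\in[1/2,1]$ depends only on $n$ and $k$.
\end{lemma}
\begin{proof}
The trace is zero by construction, and $\norm H_\op\le a+4\theta\le1$. The vectors $e_P:=d^{-1/2}(\bra{g_x}P\ket{g_x})_x$, for $P\in\mathcal G$, form an orthonormal basis of $\R^d$, and $D_h=d^{-1/2}\sum_{P\in\mathcal G}\ip{e_P}hP$. So the distance formula holds with $V=\ip h{\Pi h}/d$, where $\Pi$ projects onto the span of the $e_P$ with $|P|>k$. Its rank is $pd$ with $p\ge1/2$. The entries $h_x$ are independent, centered and bounded by $2$. Hence $\E V=p\sigma^2$ and
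\[
d^2\Var V=\sum_x\Pi_{xx}^2\Var(h_x^2)+2\sigma^4\sum_{x\ne x'}\Pi_{xx'}^2\le4\sigma^2\Tr(\Pi^2)\le4\sigma^2d .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\mu:=\min\{\eps_2/\gamma,\gamma\sqrt d\}$. Then $T_k(\eps_1,\eps_2)=\Omega(1/\Delta+\gamma^{-2}\log(1+\mu))$, even for traceless inputs.
\end{corollary}
\begin{proof}
Consider a tester of total evolution time $T$. By~\eqref{eq:normal} and Duhamel's formula, its final states on the inputs $\eps_1P_*$ and $(\eps_2+\Delta)P_*$ are within distance $2\Delta T$. So $T=\Omega(1/\Delta)$, as in~\cite{KL}.

For the second term, we will choose $a$, $\theta$, $b_0$ and $b_1$ with the following property. The Hamiltonian~\eqref{eq:instance} is $\eps_1$-close to $k$-local with probability at least $15/16$ under $b_0$, and $\eps_2$-far with probability at least $15/16$ under $b_1$. The tester then accepts with probability at least $5/8$ in the first case and at most $3/8$ in the second. By the Lie--Trotter formula, it can be simulated arbitrarily well by a protocol for $D_h$ of evolution time $\theta T$, since $\overline hI$ contributes only a global phase. Theorem~\ref{thm:main} therefore gives
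\begin{equation}\label{eq:reduction}
T\ge\frac1{32\,\theta\,\kappa(b_0,b_1)} .
\end{equation}

\emph{Case $\mu\ge400$.} Set $\theta:=1/8$, $s:=192\gamma^2$ and $\ell:=\frac13\log\mu\ge1$. Since $\gamma\le\eps_2/\mu$, we have
\[
8se^{3\ell}=1536\gamma^2\mu\le1536\eps_2^2/\mu<1 .
\]
Take $b_0,b_1$ from Lemma~\ref{lem:pair}, and set $a^2:=\eps_1^2-\gamma^2-\theta^2p\norm{b_0}^2$. This is a valid choice, because
\[
1/4\ge a^2\ge\eps_2^2(1-2/\mu^2-24/\mu)>0 .
\]
By Lemma~\ref{lem:distance}, the mean of $\norm{H_{>k}}_2^2$ is $\eps_1^2-\gamma^2$ under $b_0$. Under $b_1$ it is larger by at least $2s\theta^2p\ge3\gamma^2$, so it is at least $\eps_2^2+\gamma^2$. In either case, Chebyshev's inequality bounds the probability of a deviation of $\gamma^2$ or more by
\[
\frac{4\theta^4\cdot1536\gamma^2\mu}{d\gamma^4}=\frac{3\mu}{2d\gamma^2}\le\frac3{2\mu}<\frac1{16}.
\]
So~\eqref{eq:reduction} applies and yields $T=\Omega(\ell/s)=\Omega(\gamma^{-2}\log(1+\mu))$.

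\emph{Case $\mu<400$.} Here we follow~\cite{ELZ,KK}. Put $\sigma:=\max\{16\gamma,32/\sqrt d\}$. Since $\log(1+\mu)=O(\min\{1,\gamma\sqrt d\})$, it suffices to prove $T=\Omega(1/(\gamma\sigma))$. If $\sigma>1$, this follows from $T=\Omega(1/\Delta)$ and $\Delta\le\gamma$.

Otherwise take $a:=\eps_1$, $\theta:=2\gamma/\sigma\le1/8$, $b_0:=0$ and $b_1:=\sigma\chi/\norm\chi$. Then $\kappa(b_0,b_1)=O(\sigma^2)$. Under $b_0$ the distance is exactly $\eps_1$. Under $b_1$, Chebyshev's inequality gives $V>\sigma^2/4$ except with probability $64/(d\sigma^2)\le1/16$. In that event $\norm{H_{>k}}_2^2>\eps_1^2+\gamma^2=\eps_2^2$. Now~\eqref{eq:reduction} gives $T=\Omega(1/(\theta\sigma^2))=\Omega(1/(\gamma\sigma))$.
\end{proof}

Since $\eps_2/\gamma\ge1$, we have $\log(1+\mu)=\Omega(\min\{1,\gamma\sqrt d\})$. So in particular
\begin{equation}\label{eq:weak}
T_k(\eps_1,\eps_2)=\Omega\bigl(1/\Delta+\min\{1/\gamma^2,\sqrt d/\gamma\}\bigr).
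\end{equation}

\subsection{One logarithm is enough}
For a $d\times d$ matrix $C$, let $\ket C:=d^{-1/2}\sum_xC\ket x\otimes\ket x$. The Bell states $\ket P$ are orthonormal. Put $\Pi_>:=\sum_{|P|>k}\proj P$, and for $0<\beta\le1$ put $W_\beta:=\proj I+\sqrt\beta\,\Pi_>$. As $H$ is traceless,
\begin{equation}\label{eq:compress}
A^{(\beta)}:=W_\beta(H\otimes I)W_\beta=\sqrt\beta\bigl(\ket{H_{>k}}\bra I+\ket I\bra{H_{>k}}\bigr)+\beta\,\Pi_>(H\otimes I)\Pi_> .
\end{equation}
This operator is accessible at rate $1$. The case $\beta=1$ is the operator used in~\cite{KL}.

\begin{corollary}\label{cor:tight}
We have $T_k(\eps_1,\eps_2)=O(\log(2\eps_2/\Delta)/(\eps_2\Delta))$. This is optimal if $\Delta\ge2^{-n/2}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:variance} to $A^{(1)}$ and the vector $\ket I$, for which $v=\norm{H_{>k}}_2^2$. Use $\Lambda=2$ and
\begin{equation}\label{eq:choice}
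\eta:=\gamma^2/8,\qquad\rho:=\gamma^2/(8\eps_2^2).
\end{equation}
Accept if and only if $\widetilde v<\eps_1^2+\gamma^2/2$. When the estimate succeeds, $v\le\eps_1^2$ implies $\widetilde v\le\eps_1^2+\gamma^2/4$, and $v\ge\eps_2^2$ implies $\widetilde v\ge(1-\rho)\eps_2^2-\eta=\eps_2^2-\gamma^2/4$. So the tester is correct. By~\eqref{eq:params}, $1/\rho\le8\eps_2/\Delta$ and $1/\eta\le8/(\eps_2\Delta)$, which gives the time bound.

If $\Delta\ge1/\sqrt d$, then $\gamma\sqrt d\ge\gamma/\Delta\ge\eps_2/\gamma$. So $\mu=\eps_2/\gamma$ in Corollary~\ref{cor:lower}, and $(1+\mu)^4\ge4\mu^2\ge2\eps_2/\Delta$. The two bounds therefore match.
\end{proof}

\subsection{Locality testing regains Heisenberg scaling at precision \texorpdfstring{$2^{-n/2}$}{2\^{}(-n/2)}}
At high precision we build a Hamiltonian that does not depend on the local part of $H$.

\begin{lemma}[Removing the local part]\label{lem:remove}
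Let $g:=\norm{H_{>k}}_2$. There is an operator $A$, accessible at rate $2\sqrt{d+m_k}$, with $\bra IA\ket I=0$, $\norm{A\ket I}=g$ and $\norm A_\op\le2g$.
\end{lemma}
\begin{proof}
Define signs $\mathsf s(P,Q)$ by $QPQ=\mathsf s(P,Q)P$. They satisfy $\sum_Q\mathsf s(P,Q)\mathsf s(P',Q)=d^2\delta_{P,P'}$. Set $\beta:=1/(d+m_k)$ and
\[
\pi(Q):=d^{-2}\Bigl(1-\beta\sum_{1\le|P|\le k}\mathsf s(P,Q)\Bigr).
\]
Since $\beta m_k\le1$, this is a probability distribution on the Paulis. Orthogonality of the signs and $\Tr H=0$ give $\sum_Q\pi(Q)QHQ=-\beta H_{\le k}$. Hence $-\beta\,\Pi_>(H_{\le k}\otimes I)\Pi_>$ is accessible at rate $1$. Add it to~\eqref{eq:compress} and divide by $\sqrt\beta$. The result is
\[
A:=\ket{H_{>k}}\bra I+\ket I\bra{H_{>k}}+\sqrt\beta\,\Pi_>(H_{>k}\otimes I)\Pi_> ,
\]
which is accessible at rate $2/\sqrt\beta$. We have $A\ket I=\ket{H_{>k}}$ and $\norm A_\op\le g+\sqrt{\beta d}\,g\le2g$.
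\end{proof}

\begin{corollary}\label{cor:high}
We have $T_k(\eps_1,\eps_2)=O(\sqrt{d+m_k}\,\log(2\eps_2/\Delta)/\Delta)$. In particular, Result~\ref{res:high} holds.
\end{corollary}
\begin{proof}
Take $A$ and $g$ from Lemma~\ref{lem:remove}, and let $r:=2\sqrt{d+m_k}$. The tester has two stages and accepts if both accept.

The first stage discards inputs with large $g$. An eigenvalue $\lambda$ drawn from the spectral measure of $A$ in $\ket I$ satisfies $\E\lambda^2=g^2$ and $|\lambda|\le2g$. Hence $|\lambda|\ge g/2$ with probability at least $(1-\frac14)/(4-\frac14)=1/5$. Measure $A$ on $\ket I$ to accuracy $\eps_2$. The outcome exceeds $3\eps_2$ in absolute value with probability at most $0.01$ if $g\le\eps_2$, and at least $0.198$ if $g\ge10\eps_2$. With a constant number of repetitions, we accept in the first case and reject in the second, each with probability at least $0.99$. This takes time $O(r/\eps_2)$.

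The second stage applies Theorem~\ref{thm:variance} to $A$ and $\ket I$ with $\Lambda=20\eps_2$. It uses the parameters~\eqref{eq:choice} and the decision rule of Corollary~\ref{cor:tight}. If $g\le10\eps_2$, the norm promise holds and this stage is correct. If $g>10\eps_2$, the first stage rejects. The total time is $O(r\eps_2\log(2\eps_2/\Delta)/\gamma^2)$, which gives the stated bound by~\eqref{eq:params}.

If $k\le0.189n$ and $\eps_1\le\eps_2/2$, the bound is $O(\sqrt d/\eps_2)$ by~\eqref{eq:count}. Corollary~\ref{cor:tight} gives $O(1/\eps_2^2)$, and~\eqref{eq:weak} matches the smaller of the two.
\end{proof}

\subsection{All remaining precisions are determined up to a factor \texorpdfstring{$n$}{n}}
\begin{corollary}\label{cor:all}
If $k\le n/25$, then $T_k(\eps_1,\eps_2)=O(1/\Delta+n\sqrt d/\gamma)$. In particular, Result~\ref{res:all} holds.
\end{corollary}
\begin{proof}
It suffices to estimate $\norm{H_{>k}}_2^2$ within $\gamma^2/4$, or else to detect that it exceeds $\eps_1^2$. Each of the four estimation steps below fails with probability at most $0.01$, and we assume that none fails.

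\emph{The local part.} For $1\le|P|\le k$, the scalar $\widehat H(P)=\Tr((I+P)H)/d$ is accessible at rate $1$. Measure each of these to accuracy $\gamma/(4\sqrt{m_k})$, with failure probability $1/(100m_k)$. By~\eqref{eq:count}, this takes time $O(nm_k^{3/2}/\gamma)=O(n\sqrt d/\gamma)$. Subtract the estimated local part from $H$, and call the result $H'$. For $k=0$, take $H'=H$. The operator $H'$ is traceless and accessible at rate $1$, and
\[
0\le\norm{H'}_2^2-\norm{H_{>k}}_2^2\le\gamma^2/16 .
\]

\emph{The eigenvalues.} Prepare $d$ registers of dimension $d$ in the totally antisymmetric state. Up to a phase, it equals
\[
\frac1{\sqrt{d!}}\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\ket{v_{\pi(1)}}\otimes\dots\otimes\ket{v_{\pi(d)}}
\]
for every orthonormal basis $(v_i)$, and in particular for an eigenbasis of $H'$. Let $H'_i$ act as $H'$ on register $i$. From now on we touch these registers only through Hamiltonians of the form $\sum_iC_i\otimes H'_i+K\otimes I$, where $C_i\succeq0$ and $K$ act on the workspace. All of these are block diagonal in the product eigenbasis. The outcome statistics are therefore unchanged if the registers are first measured in that basis. So we may treat each $H'_i$ as a fixed scalar $\lambda_i$, where $\lambda_1,\dots,\lambda_d$ list the eigenvalues of $H'$ with multiplicity.

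Put $\delta:=\gamma\sqrt d$. Measure each $\lambda_i$ to accuracy $\delta/2$, with failure probability $1/(100d)$. This takes time $O(nd/\delta)=O(n\sqrt d/\gamma)$. Subtract the average of the estimates from each of them. As $\sum_i\lambda_i=0$, we obtain numbers $a_i$ with $\sum_ia_i=0$ and $|\lambda_i-a_i|\le\delta$. Now write
\begin{equation}\label{eq:split}
\norm{H'}_2^2=\frac1d\sum_i(\lambda_i-a_i)^2+\frac2d\sum_ia_i\lambda_i-\frac1d\sum_ia_i^2 .
\end{equation}
The last term is known.

\emph{The quadratic term.} The operator $\sum_i\proj i\otimes(H'_i-a_i)$ is accessible at rate $1$. It acts on the index register as the diagonal matrix with entries $\lambda_i-a_i$, which has norm at most $\delta$. In the uniform superposition, this matrix has mean zero, and its variance is the first term of~\eqref{eq:split}. Apply Theorem~\ref{thm:variance} on the index register, with $\Lambda=\delta$, $\eta=\gamma^2/16$ and $\rho=1/(16d)$. The error is at most $\eta+\rho\delta^2=\gamma^2/8$, and the time is $O(n\delta/\gamma^2)=O(n\sqrt d/\gamma)$.

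\emph{The linear term.} The known number $r:=d^{-1}\sum_i|a_i|$ is at most $\norm{H'}_2+\delta$. If $r>\eps_2+\delta$, reject. This is safe, since $\norm{H'}_2\le\eps_2$ for every $\eps_1$-close input. Otherwise, measure the two operators $d^{-1}\sum_{a_i>0}|a_i|H'_i$ and $d^{-1}\sum_{a_i<0}|a_i|H'_i$ to accuracy $\gamma^2/64$. Both are accessible at rate $r$. This gives the second term of~\eqref{eq:split} within $\gamma^2/16$, in time
\[
O\bigl((\eps_2+\delta)/\gamma^2\bigr)=O(1/\Delta+\sqrt d/\gamma).
\]
The errors add up to at most $\gamma^2/4$, which proves the upper bound.

It remains to deduce Result~\ref{res:all}. Its lower bound is~\eqref{eq:weak}. If $\gamma\sqrt d\le1$, the bound just proved is $O(nB)$. If $\gamma\sqrt d>1$, then $\eps_2/\Delta\le2\eps_2^2/\gamma^2\le d$, and Corollary~\ref{cor:tight} gives $O(n/\gamma^2)=O(nB)$. Finally, $\Delta\le\eps_2/(n^2d)$ implies $n\sqrt d/\gamma\le1/\Delta$.
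\end{proof}

\end{document}
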